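# The Modified Extended Kalman Filter as a Parameter Estimator for Unstable Linear Systems: Models with an Autoregressive Factor

Claude

*Autonomous unpublished manuscript*

**Abstract—**Ljung's convergence theorem for the modified extended Kalman filter rests on stationary data and a regularized gain. Both conditions are removed here, for the recursive prediction error form of the filter with a projection facility of slowly shrinking radius. The input must be stationary. For an unstable system, the unit-circle modes must be excited by noise, the measurement noise must have full rank, and the model must consist of a stable part and a free autoregressive factor of sufficient order. The model need not be able to describe the system.

For unit roots of any location and multiplicity, with probability one every interior limit point is a stationary point of the prediction error criterion. For a convex parameter set, the first-order conditions hold on the boundary too. A relinearized filter has the same properties for explosive systems. If, in the nonexplosive case, the unregularized filter converges to a true interior parameter with nonsingular information, then the facility eventually stops acting and the estimates are asymptotically as accurate as if the unit roots had been known.

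## I. INTRODUCTION

The extended Kalman filter estimates the parameters of a linear system by treating them as additional states. Ljung [1] showed that it may diverge, and that the remedy is to linearize an innovations model. In its recursive prediction error form [1, (8.14)], written with the updated matrix in the gain, the modified filter is

$$\theta(t+1)=\theta(t)+R^{-1}(t+1)\Psi(t)\varepsilon(t),\qquad R(t+1)=R(t)+\Psi(t)\Psi^T(t)+\delta I. \tag{1.1}$$

Here $\varepsilon$ is the prediction error and $-\Psi$ its recursively computed gradient. The main result [1, Theorem 8.1] is that, given a projection facility, the estimates converge to stationary points of the prediction error variance, unless they are caught at the boundary. The model may be misspecified. The proof requires $\delta>0$, and it averages over stationary data. Integrators, seasonal and cointegrated series, and exponentially unstable plants are thus excluded.

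For stationary data much has been added since: limit distributions [2], rates [3], and convergence to a single point for analytic criteria [4]. For nonstationary data, the recursive results known to us either concern linear regressions [5], [6] or assume a correct model. Extended least squares also needs a positive real condition [7]. Huang and Guo [8] avoid that condition by regressions of growing order. The closest result is the monitored recursive maximum likelihood method of Lai and Ying [9]. It is efficient, but it assumes a correct model and is steered by a second estimator already known to be consistent. Off-line estimation with unit roots is treated in [10], [11].

This paper extends the convergence theorem to unstable systems and to $\delta=0$, still allowing misspecification. The assumptions, A1–A5 below, include a stationary input, excitation of the unit-circle modes, and a model with an autoregressive factor able to cancel the unstable modes. Theorem 5.1 shows that for unit roots (1.1) needs only a suitable projection facility. Theorem 6.1 treats explosive systems by relinearization. Theorem 7.1 gives the accuracy in the nonexplosive case, when the limit is the true parameter.

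The analysis uses several known ideas: the filter as an incremental Gauss–Newton method [12], elimination of linear parameters [13], trust regions of diminishing radius [14], and lazy projection [15].

## II. THE SYSTEM

The data are generated by

$$x(t+1)=A_0x(t)+B_0u(t)+v(t),\qquad y(t)=C_0x(t)+e(t). \tag{2.1}$$

The input, if present, is linearly filtered white noise, possibly with linear feedback. Including its state with $x$ in a vector $X$, we have

$$X(t+1)=\mathcal AX(t)+\mathcal Bn(t),\qquad \binom{u(t)}{y(t)}=\mathcal CX(t)+\mathcal Dn(t). \tag{2.2}$$

The vectors $X(0),n(0),n(1),\dots$ are independent. The $n(t)$ have zero mean and unit covariance, and each of their moments is bounded in $t$. The noises $v(t)$ and $e(t)$ are fixed linear functions of $n(t)$.

Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $\mathcal A$ of modulus at least one, with multiplicity. With $q$ the forward shift, put $U(q^{-1})=\prod_i(1-\lambda_iq^{-1})$. The system is *nonexplosive* if no $|\lambda_i|$ exceeds one. We assume:

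- **A1.** $[\lambda I-\mathcal A,\ \mathcal B]$ has full row rank for $|\lambda|=1$.
- **A2.** The modes $\lambda_1,\dots,\lambda_\ell$ are unobservable from $u$.
- **A3.** $Ee(t)e^T(t)>0$. This is needed only if the order $p$ below is positive.

For stable $\mathcal A$, conditions A1 and A2 hold trivially. All signals are set to zero for $t<0$.

## III. THE ALGORITHM FOR A MODEL WITH AN AUTOREGRESSIVE FACTOR

### A. The Model

The parameter is $\theta=(a,\gamma)$. The vector $a\in\mathbb R^{n_a}$ contains the entries of $p\ge0$ free square matrices $a_1,\dots,a_p$. The model is

$$z(t)=y(t)-\sum_{i=1}^pa_iy(t-i)=:y(t)-Y(t)a, \tag{3.1}$$

$$\hat x(t+1)=A(\gamma)\hat x(t)+B(\gamma)u(t)+K(\gamma)\varepsilon(t),\qquad z(t)=C(\gamma)\hat x(t)+\varepsilon(t). \tag{3.2}$$

For $p=0$ this is the general innovations model [1, (8.1)]. Multivariable ARMAX models are also included. Write $F=A-KC$, let $\gamma$ range over a compact set $D$, and define

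$$M=\Big\{a:\ \limsup_{t\to\infty}\frac1t\sum_{s<t}|y(s)-Y(s)a|^2<\infty\Big\}. \tag{3.3}$$

- **A4.** The matrices in (3.2) are twice continuously differentiable near $D$. The matrix $F(\gamma)$ is stable on $D$, and so is $A(\gamma)$ if $p>0$.
- **A5.** $M$ is nonempty with probability one.

Condition A5 holds whenever $p\ge\ell$, because $U(q^{-1})y$ has bounded power. The algorithm uses no knowledge of $M$ or of the $\lambda_i$.

Let $\bar\varepsilon(t;\theta)$ be the residual of the constant model $\theta$. The criterion is

$$V(\theta)=\lim_{t\to\infty}\frac1{2t}\sum_{s<t}|\bar\varepsilon(s;\theta)|^2. \tag{3.4}$$

It will turn out to be finite exactly when $a\in M$. A fixed weighting matrix can be absorbed by scaling $y$.

### B. The Algorithm

Subscript $t$ means evaluation at $\gamma(t)$, and $\partial_i=\partial/\partial\gamma^{(i)}$. With $z(t)=y(t)-Y(t)a(t)$ and zero initial states, compute

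$$\hat x(t+1)=F_t\hat x(t)+B_tu(t)+K_tz(t),\qquad \varepsilon(t)=z(t)-C_t\hat x(t), \tag{3.5}$$

$$\begin{aligned}w_i(t+1)&=F_tw_i(t)+(\partial_iF)_t\hat x(t)+(\partial_iB)_tu(t)+(\partial_iK)_tz(t),\\ \psi_i(t)&=C_tw_i(t)+(\partial_iC)_t\hat x(t),\end{aligned} \tag{3.6}$$

$$H(t+1)=F_tH(t)+K_tY(t),\qquad \varphi^T(t)=Y(t)-C_tH(t). \tag{3.7}$$

Let $\psi$ have rows $\psi_i^T$, and put $\Psi=\binom\varphi\psi$.

The projection facility, left open in [1], is chosen as follows. For any $\eta>0$ and $k=0,1,\dots$, set

$$t_k=2^k-1,\quad \eta_k=\eta(k+1)^{-4/5},\quad \gamma_k=\gamma(t_k),\quad D_k=\{\gamma\in D:|\gamma-\gamma_k|\le\eta_k\}. \tag{3.8}$$

Start from any $a(0)$, any $\gamma(0)\in D$, and a block diagonal $R(0)>0$. For $t_k\le t<t_{k+1}$ put

$$\begin{aligned}R(t+1)&=R(t)+\Psi(t)\Psi^T(t)+\delta\,\mathrm{diag}(0,I),\\ \theta(t+1)&=\Pi\big[\theta(t)+R^{-1}(t+1)\{\Psi(t)\varepsilon(t)+\mu(t)\}\big],\\ \mu(t+1)&=\mu(t)+\Psi(t)\varepsilon(t)-R(t+1)\{\theta(t+1)-\theta(t)\}.\end{aligned} \tag{3.9}$$

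Here $\delta\ge0$, and $\Pi$ selects, measurably, a nearest point of $\mathbb R^{n_a}\times D_k$ in the norm $|\theta|^2_{R(t+1)}=\theta^TR(t+1)\theta$. The vector $\mu$ carries forward what the projection has cut off. It is reset to zero at each $t_k$. In a window where $\Pi$ does not act, (3.9) is (1.1), with $\delta$ applied to $\gamma$ only.

## IV. THE METHOD OF ANALYSIS—AN ASSOCIATED QUADRATIC CRITERION

Since $V$ may be infinite almost everywhere, there is no associated differential equation. We instead show that $a(t)$ follows the best point of $M$, and that each window nearly minimizes the remaining criterion over $D_k$.

Write $\langle f,g\rangle_t=\sum_{s<t}f^T(s)g(s)$ and $\|f\|_t^2=\sum_{s<t}|f(s)|^2$, with Frobenius norms for matrices, and $\Delta f(t)=f(t+1)-f(t)$. The sign $\lesssim$ hides a factor that may depend on the realization, but not on time or on free vectors. Estimates are meant for large $t$. The number $\kappa>0$ is arbitrarily small. The constants $c>0$ and $\rho\in(0,1)$ may change between lines.

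### A. The Data

**Lemma 4.1:** Assume A1–A5. With probability one, $M$ is an affine space. Let $M_0$ be the parallel subspace. Then the following hold.

a) There is a process $r$ such that $u(t)$ and $y(t)-Y(t)a$, $a\in M$, are linear functions of $r(t)$, with coefficients affine in $a$. It satisfies $|r(t)|\lesssim(1+t)^\kappa$ and, for exponentially decaying matrices $\Sigma_j$,

$$\Big|\sum_{s<t}r(s-i)r^T(s-j)-t\Sigma_{j-i}\Big|\lesssim(1+i+j)t^{3/4},\qquad i,j\ge0. \tag{4.1}$$

b) If $b=\beta+\alpha$ with $\beta\in M_0$ and $\alpha\perp M_0$, then

$$t^{1/2}|\beta|+t^{1-\kappa}|\alpha|+\|Y\alpha\|_t\lesssim\|Yb\|_t. \tag{4.2}$$

c) Uniformly over causal time-invariant filters $G_1,G_2$ with impulse responses $\lesssim\rho^j$,

$$|\langle G_1r,\,G_2Y\alpha\rangle_t|\lesssim t^{1/2-c}\|Y\alpha\|_t,\qquad \alpha\perp M_0. \tag{4.3}$$

d) If the system is nonexplosive, then $Y$ grows at most polynomially, and $h(t)=\sup_{b\ne0}|Y(t)b|^2/(|b|^2+\|Yb\|_t^2)$ satisfies

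$$h(t)\lesssim(1+t)^{-c},\qquad \sum_{s<t}h(s)\lesssim\log t. \tag{4.4}$$

*Proof:* See Appendix I. □

### B. The Filters

Fix any path with $\gamma(t)\in D_k$ for $t_k\le t\le t_{k+1}$. Equations (3.5)–(3.7) are then linear filters in $(u,z)$ and $Y$. Let $G(s,j)$ be the weight that such a filter gives at time $s$ to its input at time $s-j$. Let $G_j(\gamma)$ be the weight for a constant $\gamma\in D$. Then

$$|G(s,j)|\lesssim\rho^j,\qquad |G(s,j)-G_j(\gamma)|\lesssim\rho^j\max_{s-j\le i\le s}|\gamma(i)-\gamma|. \tag{4.5}$$

Indeed, by compactness a fixed power of the transition matrix has norm at most $1/4$ throughout $D$, and $\Delta\gamma(t)\to0$. This gives the first bound, and telescoping gives the second. The inverse of (3.7) has transition matrix $A_t$, so it obeys the first bound too. Hence, with $S(t)$ the $a$-block of $R(t)$,

$$\|\varphi^Tb\|_t\asymp\|Yb\|_t,\qquad |b|^2_{S(t)}\asymp|b|^2+\|Yb\|_t^2. \tag{4.6}$$

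Let $\varepsilon(s;a)$ and $\psi(s;a)$ be the outputs of (3.5) and (3.6) when $a$ is held constant and the path of $\gamma$ is retained. Both are affine in $a$, and $\varepsilon(s;a)=\varepsilon(s;0)-\varphi^T(s)a$. A bar, as in $\bar\psi(s;\theta)$ and $\bar\varphi(s;\gamma)$, means that $\gamma$ is held constant too.

By (4.1), $V$ exists on $M\times D$ and is twice continuously differentiable. Its derivatives along $M\times D$ are the limits of the corresponding sample means, with uniform error $O(t^{-1/4})$. By (4.2) and (4.6), $V$ is infinite off $M$, and on $M$ it is a uniformly strictly convex quadratic in $a$. Thus

$$m(\gamma)=\arg\min_aV(a,\gamma),\qquad W(\gamma)=V(m(\gamma),\gamma) \tag{4.7}$$

are twice continuously differentiable near $D$. The stationary points of $V$ on $M\times D$ are the points $(m(\gamma),\gamma)$ with $\nabla W(\gamma)=0$.

From now on $t_k\le t\le t_{k+1}$, $m_k=m(\gamma_k)$ and $\theta_k=(m_k,\gamma_k)$. Put $\omega(s)=\eta_k\{(1+t)/(1+s)\}^{1/8}$. Since $\sum_{i=l}^k\eta_i\le(k-l+1)^2\eta_k$,

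$$|\gamma(s)-\gamma_k|+|\Delta\gamma(s)|\lesssim\omega(s),\qquad s<t. \tag{4.8}$$

Summation by parts shows that

$$\|f\|_s^2\le Ns\ \text{ for all }s\le t\quad\Longrightarrow\quad\|\omega f\|_t\lesssim\eta_k\sqrt{Nt}. \tag{4.9}$$

Likewise, $\|f\|_s^2=o(s)$ implies $\|\omega f\|_t=o(\eta_k\sqrt t)$. As $\omega(s-j)\le(1+j)\omega(s)$, we get from (4.5)

$$\|\varepsilon(\cdot;m_k)-\bar\varepsilon(\cdot;\theta_k)\|_t+\|\psi(\cdot;m_k)-\bar\psi(\cdot;\theta_k)\|_t\lesssim\eta_k\sqrt t. \tag{4.10}$$

**Lemma 4.2:** Let $\gamma\in D$, and let $f=G_1r$ with $G_1$ as in Lemma 4.1c). Suppose that $s^{-1}\langle f,\bar\varphi^T(\cdot;\gamma)\beta\rangle_s\to0$ as $s\to\infty$ for all $\beta\in M_0$. Then, for all $b$,

$$|\langle f,\varphi^Tb\rangle_t|\lesssim(\eta_k+|\gamma-\gamma_k|)\sqrt t\,\|Yb\|_t. \tag{4.11}$$

*Proof:* By (4.5) and (4.8),

$$|\{\varphi(s)-\bar\varphi(s;\gamma)\}^Tb|\lesssim(\omega(s)+|\gamma-\gamma_k|)\sum_j\rho^j|Y(s-j)b|.$$

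By Cauchy–Schwarz and (4.9), we may therefore replace $\varphi$ by $\bar\varphi$. Write $b=\beta+\alpha$. The $\beta$-term is $\lesssim t^{3/4}|\beta|$ by (4.1), and the $\alpha$-term is bounded by (4.3). Now apply (4.2). □

### C. The Criterion

Put $d(s)=\varepsilon(s)-\varepsilon(s;a(s))$ and

$$J_t(\theta)=\tfrac12|\theta-\theta(0)|^2_{R(0)}+\tfrac12\sum_{s<t}\Big\{\big|\varepsilon(s;a)+d(s)-\psi^T(s)(\gamma-\gamma(s))\big|^2+\delta|\gamma-\gamma(s)|^2\Big\}. \tag{4.12}$$

Let $J_t^\sharp(\gamma)=\min_aJ_t(a,\gamma)$. The residual in (4.12) equals $\varepsilon(s)-\Psi^T(s)(\theta-\theta(s))$. So $J_t$ has Hessian $R(t)$, and $\nabla J_{t+1}(\theta(t))=\nabla J_t(\theta(t))-\Psi(t)\varepsilon(t)$.

By induction within a window, $\mu(t)=\nabla J_{t_k}(\theta(t_k))-\nabla J_t(\theta(t))$, and (3.9) minimizes $J_{t+1}(\theta)-\theta^T\nabla J_{t_k}(\theta(t_k))$ over $\mathbb R^{n_a}\times D_k$. Since $a$ is unconstrained and $\nabla J_0(\theta(0))=0$, we have $\nabla_aJ_t(\theta(t))=0$ for all $t$. Therefore, for $t_k<t\le t_{k+1}$,

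$$\theta(t)\ \text{ minimizes }\ J_t(\theta)-\gamma^T\nabla J^\sharp_{t_k}(\gamma_k)\ \text{ over }\ \mathbb R^{n_a}\times D_k. \tag{4.13}$$

For any $\gamma$, the minimizer $a=m_k+b$ of $J_t(\cdot,\gamma)$ solves

$$S(t)b=S(0)(a(0)-m_k)+\sum_{s<t}\varphi(s)\{\varepsilon(s;m_k)+d(s)-\psi^T(s)(\gamma-\gamma(s))\}.$$

Multiply by $b^T$. By the definition of $m_k$, Lemma 4.2 applies to $f=\bar\varepsilon(\cdot;\theta_k)$ at $\gamma_k$. With (4.2), (4.6) and (4.10) we obtain

$$\|Y(a-m_k)\|_t\lesssim\eta_k\sqrt t+\|d-\psi^T(\gamma-\gamma(\cdot))\|_t. \tag{4.14}$$

This bound holds whatever sequences $d$ and $\psi$ are used in (4.12).

Put $\tau_k=\eta_k\sqrt{k+1}$. The exponent in (3.8) was chosen so that $\tau_k\to0$, $\sum\eta_k\tau_k<\infty$ and $\sum\eta_k=\infty$.

**Lemma 4.3:** Let $\theta(t)$ satisfy (4.13), where the sequences $d,\psi$ in $J_t$ are arbitrary and may depend on $t$. Suppose that

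$$\|d\|_t+\|\psi-\psi(\cdot;m_k)\|_t\lesssim\tau_k\sqrt t,\qquad t_k\le t\le t_{k+1}. \tag{4.15}$$

Then:

1. $a(t)-m(\gamma(t))\to0$, and $W(\gamma(t))$ has a limit $W_\infty$.
2. Every limit point $\gamma^*$ of $\gamma(t)$ in the interior of $D$ satisfies $\nabla W(\gamma^*)=0$.
3. If $D$ is convex, every limit point satisfies $\nabla W(\gamma^*)^T(\gamma-\gamma^*)\ge0$ for all $\gamma\in D$.

*Proof:* Let $|\gamma-\gamma_k|\le\eta_k$. By (4.8), (4.9) and (4.15), the right side of (4.14) is $\lesssim\tau_k\sqrt t$. In particular $|a(t)-m_k|\lesssim\tau_k$.

At the minimizing $a$, the residual in (4.12) is thus within $O(\tau_k\sqrt t)$ of $\bar\varepsilon(\cdot;\theta_k)$ in the norm $\|\cdot\|_t$. The sequence $\psi$ is equally close to $\bar\psi(\cdot;\theta_k)$. The $\delta$-term has gradient $O(\eta_kt)$. Differentiating (4.12) gives

$$\nabla J_t^\sharp(\gamma)=t\{\nabla W(\gamma_k)+O(\tau_k)\}.$$

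Use this at $t_k$ and at $t_{k+1}$. The function of $\gamma$ that $\gamma_{k+1}$ minimizes then has gradient $2^k\{\nabla W(\gamma)+O(\tau_k)\}$ on the whole ball $|\gamma-\gamma_k|\le\eta_k$. Integration yields

$$W(\gamma_{k+1})\le\min_{D_k}W+O(\eta_k\tau_k). \tag{4.16}$$

The errors are summable, so 1) follows.

Suppose that a limit point $\gamma^*$ violates 2) or 3). Then there are a point $\gamma'$ and a radius $\sigma>0$ such that, for $\gamma\in D$ within $2\sigma$ of $\gamma^*$, the segment $[\gamma,\gamma']$ lies in $D$ and $\nabla W(\gamma)^T(\gamma'-\gamma)\le-c$. By (4.16), $W$ decreases by at least $c\eta_k$ for every large $k$ with $|\gamma_k-\gamma^*|\le2\sigma$. So the sum of $\eta_k$ over these $k$ is finite.

Each passage from distance at most $\sigma$ to distance above $2\sigma$ adds at least $\sigma$ to this sum. Hence $\gamma_k$ eventually stays within $2\sigma$ of $\gamma^*$. This contradicts $\sum\eta_k=\infty$. □

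## V. CONVERGENCE ANALYSIS FOR UNIT ROOTS

It remains to verify (4.15). The difficulty is a feedback loop. An error in $a$ lets the unbounded output into $\psi$, and $\psi$ acts back on $a$ through the off-diagonal block of $R$. The loop gain turns out to be of order $\tau_k$, so the facility makes it small.

**Theorem 5.1:** Assume A1–A5, and let the system be nonexplosive. Consider the algorithm (3.5)–(3.9) with any $\delta\ge0$. Then conclusions 1)–3) of Lemma 4.3 hold with probability one. In particular, $\theta(t)$ is bounded, $V$ is finite at all its limit points, and every limit point with $\gamma^*$ interior to $D$ is a stationary point of $V$ on $M\times D$. Moreover,

$$\frac1{2t}\sum_{s<t}|\varepsilon(s)|^2\to W_\infty .$$

*Proof:* See Appendix II. □

*Remark:* For a stable system, $p=0$ and $\delta>0$, this is the convergence assertion of [1, Theorem 8.1], in the form (1.1) and with the present facility. Neither a correct model nor identifiability of $\gamma$ is assumed. Since $\Delta\gamma(t)\to0$, the limit set is connected. An isolated interior stationary point in it is therefore the limit.

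*Remark:* In [1] it is also asserted that isolated convergence points are local minima. We do not claim this, since it needs an excitation condition. For the model $y(t)=\varepsilon(t)+\gamma^2\varepsilon(t-1)$ started at $\gamma(0)=0$, we have $\psi\equiv0$. The estimate stays at $0$, which is a local maximum if $y$ has positive lag-one correlation.

## VI. A MODIFIED ALGORITHM FOR EXPLOSIVE SYSTEMS

With an explosive mode, the latest observation is comparable to all earlier ones together, and (4.4) fails. We then keep old values of $a$ out of the filters.

Run $1+n_a$ copies of (3.5), (3.6), so that the affine functions $\varepsilon(s;\cdot)$ and $\psi(s;\cdot)$ are available. At time $t$ compute

$$\hat a(t)=\arg\min_a\big\{|a-a(0)|^2_{S(0)}+\|\varepsilon(\cdot;a)\|_t^2\big\}. \tag{6.1}$$

Define $J_t$ by (4.12) with

$$d(s)=0,\qquad\psi(s)=\psi(s;\hat a(t)),\qquad s<t, \tag{6.2}$$

and define $\theta(t)$ by (4.13).

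The coefficients of $J_t$ are polynomials of degree at most two in $\hat a(t)$, whose coefficients in turn are running sums. The scheme is thus recursive, with a fixed number of stored variables. For $p=0$ it coincides with (3.9).

**Theorem 6.1:** Assume A1–A5, with no restriction on the spectral radius of $\mathcal A$. For the algorithm (6.1), (6.2), (4.13) with any $\delta\ge0$, conclusions 1)–3) of Lemma 4.3 hold with probability one.

*Proof:* Applying (4.14) with $d=\psi=0$ gives $\|Y(\hat a(t)-m_k)\|_t\lesssim\eta_k\sqrt t$. By (4.5), the same bound holds for $\|\psi(\cdot;\hat a(t))-\psi(\cdot;m_k)\|_t$. This implies (4.15). □

## VII. ACCURACY WHEN THE MODEL IS CORRECT

Return to a nonexplosive system, for which $M$ is nonrandom. Call $\theta_0=(a_0,\gamma_0)\in M\times D$ *true* if $\bar\varepsilon(t;\theta_0)-e(t)\to0$ exponentially with probability one. (In this section and Appendix III, subscript $0$ denotes the true value.) Let the columns of $Q$ be an orthonormal basis of $M_0$, and put

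$$\Psi_0(s)=\binom{Q^T\bar\varphi(s;\gamma_0)}{\bar\psi(s;\theta_0)},\qquad \mathcal I=\lim_{t\to\infty}\frac1t\sum_{s<t}\Psi_0(s)\Psi_0^T(s).$$

**Theorem 7.1:** Under the assumptions of Theorem 5.1, let $\delta=0$. Let $\theta_0$ be true, with $\gamma_0$ interior to $D$ and $\mathcal I>0$. Almost surely on the event $\theta(t)\to\theta_0$, the projection acts only finitely often, $\operatorname{dist}(a(t),M)=O(t^{-1+\kappa})$ for every $\kappa>0$, and

$$\binom{Q^T(a(t)-a_0)}{\gamma(t)-\gamma_0}=\mathcal I^{-1}\frac1t\sum_{s<t}\Psi_0(s)e(s)+o(t^{-1/2}). \tag{7.1}$$

*Proof:* See Appendix III. □

If $Eee^T=\sigma^2I$, the martingale central limit theorem shows that $\sqrt t$ times the leading term is asymptotically $N(0,\sigma^2\mathcal I^{-1})$. For Gaussian noise in open loop, this is the Cramér–Rao bound for an estimator that knows $M$ in advance.

**Example 7.1:** Let $P_0(q^{-1})y=T_0(q^{-1})e$ be a scalar ARMA process with coprime polynomials and $T_0$ invertible. The roots of $P_0$ are arbitrary. Fit a model of the correct orders, with $\gamma$ the moving average coefficients and $\gamma_0$ interior to $D$. Use (3.9), or the algorithm of Section VI if explosive roots are possible.

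Here $M$ consists of the polynomials divisible by $U$. For explosive roots this requires that the amplitude $\zeta$ of Appendix I be cyclic. That holds almost surely, because its component along each left eigenvector has no atoms, by Lévy's theorem on sums of independent variables.

On $M\times D$, the function $V$ is therefore the criterion of the stationary ARMA process $Uy$. Its minimizing autoregressive polynomial solves Yule–Walker equations and so is stable. By [16], the true parameter is the only stationary point among stable, invertible models of the correct orders. Thus, with probability one, either $\theta(t)\to\theta_0$ or all limit points of $\gamma(t)$ lie on the boundary of $D$.

If $T_0$ has degree one and $D$ is an interval, then $W'$ has the sign of $\gamma-\gamma_0$, and 3) excludes the endpoints. The estimates are then strongly consistent. For (3.9) with $\delta=0$ and no explosive roots, (7.1) then holds with probability one.

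## VIII. CONCLUSIONS

Under A1–A5, convergence of the modified filter requires neither a stable system nor a regularized gain. The autoregressive factor finds the set on which the criterion is finite, and the other parameters descend within that set. The price is a facility that limits the motion of $\gamma$ during each doubling of the record. We have not treated nonlinear parameterizations of the unstable dynamics, or efficiency for explosive systems.

## APPENDIX I
## PROOF OF LEMMA 4.1

*Part a).* Call a process *regular* if, for $t\ge0$, it equals $\sum_{j\ge0}g_{t-j}n(j)$ plus an almost surely exponentially decaying term, where the $g_i$ are deterministic and $|g_i|\lesssim\rho^{|i|}$.

The linear part of such a process has bounded moments of all orders. For that part, the sum in (4.1) is a quadratic form in $n$ whose coefficients have Frobenius norm $O(\sqrt t)$. By Burkholder's inequality, applied twice, its deviation from its mean has norm $O(\sqrt t)$ in every $L^N$. The mean is $t\Sigma_{j-i}+O(1+i+j)$. Markov's inequality and Borel–Cantelli, over all $t$ and $i,j\le t$, give the two bounds in a) for every regular process. For larger $i$ or $j$, (4.1) is trivial.

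Split (2.2) into its stable part, its unit-circle part $(\mathcal A_1,\mathcal B_1,\mathcal C_1)$ with state $\xi$, and its explosive part $(\mathcal A_2,\mathcal B_2,\mathcal C_2)$. Here $\mathcal C_1,\mathcal C_2$ map into $y$. The explosive state is

$$\mathcal A_2^t\zeta-\sum_{j\ge t}\mathcal A_2^{t-1-j}\mathcal B_2n(j),\qquad \zeta=X_2(0)+\sum_{j\ge0}\mathcal A_2^{-1-j}\mathcal B_2n(j).$$

Also $\xi(t-i)-\mathcal A_1^{-i}\xi(t)$ is regular. Hence, for $P=\sum_{i\le p+\ell}P_iq^{-i}$,

$$Py(t)=\sum_iP_ir_i(t)+\Gamma_1(P)\xi(t)+\Gamma_2(P)\mathcal A_2^t\zeta,\qquad \Gamma_j(P)=\sum_iP_i\mathcal C_j\mathcal A_j^{-i}, \tag{A.1}$$

with regular $r_i$. Take $r=(u,r_0,\dots,r_{p+\ell})$, which is regular by A2.

Let $\mathcal Z$ be the span of the vectors $\mathcal A_2^j\zeta$, and put $\Gamma(P)=(\Gamma_1(P),\Gamma_2(P)|_{\mathcal Z})$. We claim that, for $\deg P\le p$,

$$t^{1-\kappa}|\Gamma(P)|\lesssim\|Py\|_t+\sqrt t\,|P|. \tag{A.2}$$

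Together with (A.1), this shows that $M=\{a:\Gamma(I-\sum a_iq^{-i})=0\}$, which completes a).

We first use the block small-ball method [17] to show that

$$\|w^T\xi\|_t\gtrsim t^{1-\kappa}\quad\text{uniformly in }|w|=1. \tag{A.3}$$

Write $w^T\mathcal A_1^j\mathcal B_1=\sum_{\lambda,l}c_{\lambda l}(w)j^l\lambda^j$. The map $w\mapsto c(w)$ is injective by A1. The Gram matrix of the sequences $(j/i)^l\lambda^j$, $j<i$, divided by $i$, tends to a block diagonal matrix of Hilbert matrices, which is nonsingular. So $\sum_{j<i}|w^T\mathcal A_1^j\mathcal B_1|^2\gtrsim i$ for large $i$.

Let $Z$ be the sum of $|w^T\xi|^2$ over a block of length $L=\lfloor t^{1-\kappa}\rfloor$. Conditionally on the past, $EZ\gtrsim L^2$. Bounded fourth moments give $EZ^2\lesssim(EZ)^2$. By the Paley–Zygmund inequality, $Z\ge cL^2$ with conditional probability at least $c$. All blocks in $[0,t)$ fail with probability at most $\exp(-ct^\kappa)$. Since $\xi$ grows at most polynomially, a net of polynomially many $w$ suffices. Borel–Cantelli gives (A.3).

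Let $U_2$ be the explosive factor of $U$. Then $\Gamma_2(U_2P)=0$, while $\Gamma_1(U_2P)=\Gamma_1(P)U_2(\mathcal A_1^{-1})$ with $U_2(\mathcal A_1^{-1})$ invertible. Since $\|U_2Py\|_t\lesssim\|Py\|_t$, (A.1) and (A.3) give (A.2) for $\Gamma_1$.

Next, $\|\Gamma_2(P)\mathcal A_2^{(\cdot)}\zeta\|_t\gtrsim\rho^{-t}\big|\Gamma_2(P)|_{\mathcal Z}\big|$, as is seen from the last $\dim\mathcal Z$ terms. The other terms on the right of (A.1) grow at most polynomially. This gives (A.2) for $\Gamma_2$.

*Part b).* Up to a transient, $Uy$ is a causal stable filtering of $n$ with leading term $e(t)$. By A3, the power of $PUy$ is a positive definite quadratic form in $P$. Hence $\|Py\|_t\gtrsim\|PUy\|_t\gtrsim\sqrt t\,|P|$.

With (A.2), this bounds the first two terms of (4.2), since $M_0$ is the kernel of $b\mapsto\Gamma(\sum b_iq^{-i})$. The third is bounded using $\|Y\beta\|_t\lesssim\sqrt t\,|\beta|$.

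*Part c).* Now let $L=\lfloor t^{1/(8\ell+8)}\rfloor$, and define the real polynomial

$$\pi(q)=\prod_{i=1}^\ell\Big(1-\frac1L\sum_{j=1}^L(q/\lambda_i)^j\Big)=1-\sigma(q),\qquad \sigma(q)=\sum_{j=1}^{\ell L}\sigma_jq^j.$$

Expanding the product gives $\sum|\sigma_j|\lesssim1$ and $\sum\sigma_j^2\lesssim1/L$. Moreover, $\pi(q)$ is $q^\ell U(q^{-1})$ times a polynomial whose coefficients have absolute sum at most $L^\ell$.

Put $f=G_1r$ and $g=G_2Y\alpha$. The scalar filter $U$ commutes with $G_2$, and $Uy$ is regular. Thus $|\pi(q)g(s)|\lesssim L^\ell t^\kappa|\alpha|$ for $s<t$. By (4.1),

$$\|\sigma(q^{-1})f\|_t^2\lesssim t/L+Lt^{3/4}\lesssim t/L.$$

Substitute $g=\pi(q)g+\sigma(q)g$ for $s<t-\ell L$, and move $\sigma$ onto $f$. The last $\ell L$ indices contribute $\lesssim t^\kappa\sqrt L\,\|g\|_t$. Hence

$$|\langle f,g\rangle_t|\lesssim L^\ell t^{1+2\kappa}|\alpha|+\big(\sqrt{t/L}+t^\kappa\sqrt L\big)\|g\|_t.$$

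Since $\|g\|_t\lesssim\|Y\alpha\|_t$, (4.2) gives (4.3).

*Part d).* The idea of expressing the present value through past ones is found in [6]. When all $|\lambda_i|=1$, the polynomial $\pi(q^{-1})$ is divisible by $U(q^{-1})$. Applying $1=\pi(q^{-1})+\sigma(q^{-1})$ to $Yb$ gives

$$|Y(t)b|\lesssim L^\ell t^\kappa|b|+L^{-1/2}\|Yb\|_t\lesssim t^{-c}\|Yb\|_t.$$

Finally, $h(s)\lesssim\log(1+h(s))$, which is at most the increment of $\log\det(I+\sum_{i<s}Y^T(i)Y(i))$. Polynomial growth of $Y$ gives (4.4). □

## APPENDIX II
## PROOF OF THEOREM 5.1

Let $k(s)$ be the index with $t_{k(s)}\le s<t_{k(s)+1}$. Put

$$g(s)=Y(s)(a(s)-m_{k(s)}),\qquad N_t=1+\max_{1\le s\le t}\|g\|_s^2/s.$$

Since $z(s)=y(s)-Y(s)m_{k(s)}-g(s)$,

$$\|\varepsilon\|_s^2+\|\psi\|_s^2\lesssim N_ts,\qquad s\le t. \tag{B.1}$$

We shall show that $N_t$ is bounded.

*Step 1: The increments of $a$.* We have

$$d(s)=\sum_{j\ge1}G(s,j)Y(s-j)\sum_{i=s-j}^{s-1}\Delta a(i), \tag{B.2}$$

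and hence

$$\|d\|_t\lesssim\sum_{l\ge0}\rho^l\Big(\sum_{i<t}|Y(i-l)\Delta a(i)|^2\Big)^{1/2}. \tag{B.3}$$

The $a$-component of $\mu$ vanishes, so the $a$-rows of (3.9) give

$$\Delta a(i)=S^{-1}(i+1)\varphi(i)\varepsilon(i)-\Xi(i+1)\Delta\gamma(i),\qquad \Xi(t)=S^{-1}(t)\sum_{s<t}\varphi(s)\psi^T(s). \tag{B.4}$$

By (4.4)–(4.6), $|\varphi^T(i)b|\lesssim(1+i)^{-c}|b|_{S(i+1)}$. The first term of (B.4) therefore contributes $\lesssim(1+i)^{-c}|\varepsilon(i)|\lesssim\omega(i)|\varepsilon(i)|$ to $|Y(i-l)\Delta a(i)|$.

*Step 2: The coupling term.* The matrix $\Xi(t)$ minimizes $|\Xi|^2_{S(0)}+\|\psi^T-\varphi^T\Xi\|_t^2$. The minimum is at most $\|\psi\|_t^2$, and from time $i$ to $i+1$ it increases by

$$|\Delta\Xi(i)|^2_{S(i)}+|\psi^T(i)-\varphi^T(i)\Xi(i+1)|^2.$$

Thus $\sum_{i<t}|\Delta\Xi(i)|^2_{S(i)}\le\|\psi\|_t^2$ and $\sum_{i<t}|\varphi^T(i)\Xi(i+1)|^2\le4\|\psi\|_t^2$.

For $j>i-l$ we have $|\varphi^T(i-l)\Delta\Xi(j)|\le|\Delta\Xi(j)|_{S(j)}$. Telescoping from $\Xi(i-l+1)$ to $\Xi(i+1)$ gives

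$$\Big(\sum_{i<t}|\varphi^T(i-l)\Xi(i+1)|^2\Big)^{1/2}\le(2+l)\|\psi\|_t.$$

The inverse of (3.7) expresses $Y$ through past values of $\varphi^T$ with exponentially decaying weights. So, for all $t$,

$$\Big(\sum_{i<t}|Y(i-l)\Xi(i+1)|^2\Big)^{1/2}\lesssim(1+l)\|\psi\|_t.$$

Insert the bounds for both terms of (B.4) into (B.3). With (4.8), (4.9) and (B.1) we obtain

$$\|d\|_t\lesssim\eta_k\sqrt{N_tt}. \tag{B.5}$$

*Step 3: Closing the loop.* By (4.9) and (B.1), the bound (B.5) also holds for $\|\psi^T(\gamma(t)-\gamma(\cdot))\|_t$. Hence (4.14) gives $\|Y(a(t)-m_k)\|_t\lesssim\eta_k\sqrt{N_tt}$, and so $|g(t)|^2\lesssim h(t)\eta_k^2N_tt$. Summing with (4.4),

$$\|g\|_t^2\lesssim1+\tau_k^2N_tt.$$

Since $\tau_k\to0$, it follows that $N_t$ is bounded and $\|g\|_t\lesssim\tau_k\sqrt t$.

Finally, $m_{k(s)}-m_k$ lies in $M_0$ and is $\lesssim\omega(s)$. Thus $\|z-(y-Ym_k)\|_t\lesssim\tau_k\sqrt t$. With (4.5) and (B.5) this proves (4.15), and Lemma 4.3 applies. With (4.10) it also gives $\|\varepsilon-\bar\varepsilon(\cdot;\theta_k)\|_t=o(\sqrt t)$, which proves the last assertion. □

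## APPENDIX III
## PROOF OF THEOREM 7.1

We use the following form of [5, Lemma 1]. Let $e(s)$ be a scalar martingale difference sequence with bounded conditional moments of some order above two. Let $f(s)$ be predictable vectors, and let $\Omega_t=\Omega_0+\sum_{s<t}f(s)f^T(s)$ with $\Omega_0>0$. Then, almost surely,

$$\Big|\sum_{s<t}f(s)e(s)\Big|^2_{\Omega_t^{-1}}=O(\log(2+|\Omega_t|)). \tag{C.1}$$

It is applied to each component of $e$. We work on the event $\theta(t)\to\theta_0$. A tilde denotes deviation from the true value.

*Step 1: The matrix $R$.* Put

$$\chi(s)=|\psi(s)-\bar\psi(s;\theta_0)|+|\tilde\gamma(s)|\sum_j\rho^j|r(s-j)|.$$

By (4.10) and (4.15), $\|\chi\|_t=o(\sqrt t)$.

Let $R^\sharp(t)$ and $\mathcal I^\sharp>0$ be the Schur complements of the upper left blocks of $R(t)$ and $\mathcal I$. For a fixed vector $w$,

$$w^TR^\sharp(t)w=O(1)+\min_b\{|b|^2_{S(0)}+\|\psi^Tw-\varphi^Tb\|_t^2\}.$$

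Choose $\beta\in M_0$ so that $f=\bar\psi^Tw-\bar\varphi^T\beta$, evaluated at $\theta_0$, satisfies the hypothesis of Lemma 4.2. Then $f$ has power $w^T\mathcal I^\sharp w$, and its projection on the regressors $\varphi$ has norm $o(\sqrt t)$. It also differs from $\psi^Tw-\varphi^T\beta$ by $o(\sqrt t)$. Since the $\gamma$-block of $R(t)$ is $O(t)$, we conclude that

$$R^\sharp(t)/t\to\mathcal I^\sharp,\qquad |\theta|_{R(t)}\asymp\|Ya\|_t+\sqrt t\,|\gamma|. \tag{C.2}$$

*Step 2: The linearization error.* For large $k$, the set $D_k$ is a ball. Adding the optimality conditions of $\theta(t)$ and $\theta(t+1)$ gives $|\Delta\theta(t)|^2_{R(t+1)}\le\varepsilon^T(t)\Psi^T(t)\Delta\theta(t)$. Hence

$$\iota(t):=|\Delta\theta(t)|_{R(t+1)}\le|R^{-1/2}(t+1)\Psi(t)\varepsilon(t)|\le|\varepsilon(t)|. \tag{C.3}$$

Define

$$\nu(s)=\varepsilon(s)+\Psi^T(s)\tilde\theta(s)-e(s)=d(s)+\varepsilon(s;a_0)+\psi^T(s)\tilde\gamma(s)-e(s).$$

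Bound $d$ by (B.2). Bound $\varepsilon(s;a_0)-\bar\varepsilon(s;(a_0,\gamma(s)))$ by (4.5), and expand the latter residual about $\gamma_0$. With (C.2) this gives

$$|\nu(s)|\lesssim\rho^s+|\tilde\gamma(s)|\chi(s)+\sum_{i<s}\rho^{s-i}\bar h(i)\iota(i), \tag{C.4}$$

where $\bar h(i)=(1+i)^{\kappa-1/2}+\sum_l\rho^lh^{1/2}(i-l)$. By (4.4), $\bar h(i)\lesssim(1+i)^{-c}$ and $\|\bar h\|_t\lesssim t^\kappa$.

*Step 3: The facility stops acting.* By (C.3), (C.4), (B.1) and the statement after (4.9), $\|\nu\|_t=o(\sqrt t)(|\tilde\gamma_k|+\eta_k)$. The free minimizer $\hat\theta(t)$ of $J_t$ satisfies

$$R(t)(\hat\theta(t)-\theta_0)=R(0)\tilde\theta(0)+\sum_{s<t}\Psi(s)\{e(s)+\nu(s)\}.$$

By (C.1) and (C.2), $\hat\gamma(t)-\gamma_0=o(|\tilde\gamma_k|+\eta_k)$. Since $\nabla J_t^\sharp(\gamma)=R^\sharp(t)(\gamma-\hat\gamma(t))$, the function of $\gamma$ minimized in (4.13) has, on $D_k$, the gradient

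$$\mathcal I^\sharp\{t(\gamma-\gamma_0)-t_k\tilde\gamma_k\}+o(t)(|\tilde\gamma_k|+\eta_k). \tag{C.5}$$

Suppose that $|\tilde\gamma_k|>\eta_k$, and take $t=t_{k+1}$. After division by $2^k$, and up to a constant, that function is

$$\tfrac12|\gamma-\gamma_0|^2_{\mathcal I^\sharp}+\tfrac12|\gamma-\gamma_k|^2_{\mathcal I^\sharp}+o(\eta_k|\tilde\gamma_k|).$$

Compare $\gamma_{k+1}$ with $\gamma_k-\vartheta\tilde\gamma_k$, where $\vartheta=\eta_k/(2|\tilde\gamma_k|)\le1/2$. This gives

$$|\tilde\gamma_{k+1}|^2_{\mathcal I^\sharp}\le(1-\vartheta)|\tilde\gamma_k|^2_{\mathcal I^\sharp}+o(\eta_k|\tilde\gamma_k|).$$

So $|\tilde\gamma_k|_{\mathcal I^\sharp}$ decreases by at least $c\eta_k$. As $\sum\eta_k=\infty$, there are arbitrarily large $k$ with $|\tilde\gamma_k|\le\eta_k$.

For such $k$, the unconstrained minimizer in (4.13) has $\gamma$-component

$$\hat\gamma(t)+R^\sharp(t)^{-1}R^\sharp(t_k)(\gamma_k-\hat\gamma(t_k))=\gamma_0+(t_k/t)\tilde\gamma_k+o(\eta_k).$$

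It lies in $D_k$ throughout the window, and $|\tilde\gamma_{k+1}|\le(\frac12+o(1))\eta_k\le\eta_{k+1}$. By induction the projection never acts again. Then $\nabla J_t(\theta(t))$ is eventually constant, so

$$R(t)\tilde\theta(t)=\text{const}+\sum_{s<t}\Psi(s)\{e(s)+\nu(s)\}. \tag{C.6}$$

*Step 4: Rates.* Let $Z_k=\max_{t\le t_{k+1}}|\tilde\theta(t)|_{R(t)}$. In window $j$, (4.4) and (C.2) give $|\varepsilon(s)|\lesssim2^{\kappa j}+2^{-cj}Z_j$. The sum of $|\tilde\gamma|^2\chi^2$ over that window is $o(1)Z_j^2$. For small $\kappa$, (C.1), (C.3), (C.4) and (C.6) therefore yield

$$Z_k^2\lesssim2^{4\kappa k}+\sum_{j\le k}c_jZ_j^2,\qquad c_j\to0.$$

The discrete Gronwall inequality gives $Z_k^2\lesssim2^{5\kappa k}$. Since $\kappa$ is arbitrary, $|\tilde\theta(t)|_{R(t)}\lesssim t^\kappa$. Thus

$$|\tilde\theta(t)|\lesssim t^{\kappa-1/2},\qquad\|Y\tilde a(t)\|_t\lesssim t^\kappa. \tag{C.7}$$

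Now (4.2) gives the bound on $\operatorname{dist}(a(t),M)$.

*Step 5: The expansion.* Put $\Psi_Q=\binom{Q^T\varphi}{\psi}$. From (4.4), (4.5) and (C.7),

$$|\varepsilon(t)|+|\psi(t)|+\|\chi\|_t+\|\Psi_Q-\Psi_0\|_t\lesssim t^\kappa.$$

The first inequality in (C.3), with (4.4) and (C.2), then gives $\iota(t)\lesssim t^{-c}$. By (C.4), the sum of $|\nu|^2$ over window $j$ is $\lesssim2^{-cj}$.

Let $\Upsilon$ be the left side of (7.1), and let $\alpha=(I-QQ^T)\tilde a(t)$. Multiplying (C.6) by $\mathrm{diag}(Q^T,I)$ gives

$$\Big(\sum_{s<t}\Psi_Q\Psi_Q^T\Big)\Upsilon=\sum_{s<t}\Psi_0e+\sum_{s<t}(\Psi_Q-\Psi_0)e+\sum_{s<t}\Psi_Q\nu-\sum_{s<t}\Psi_Q\varphi^T\alpha+O(1).$$

The matrix on the left is $t\mathcal I+O(t^{3/4})$, so by (C.7) the left side is $t\mathcal I\Upsilon+o(\sqrt t)$. On the right:

- The second sum is $O(t^{2\kappa})$ by (C.1).
- The third is $O(t^{1/2-c})$, by Cauchy–Schwarz in each window.
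- In the fourth, $\|Y\alpha\|_t\lesssim t^\kappa$. Replacing $\Psi_Q,\varphi$ by $\Psi_0,\bar\varphi(\cdot;\gamma_0)$ costs $O(t^{3\kappa})$, by (4.5) and (C.7). What remains is $O(t^{1/2-c+\kappa})$ by (4.3).

This proves (7.1). □

## REFERENCES

[1] L. Ljung, "Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems," *IEEE Trans. Automat. Contr.*, vol. AC-24, 1979.

[2] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[3] L. Gerencsér, "Rate of convergence of recursive estimators," *SIAM J. Control Optim.*, vol. 30, 1992.

[4] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," arXiv:0907.1020.

[5] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

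[6] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," *Proc. COLT*, 2020.

[7] T. L. Lai and C. Z. Wei, "Extended least squares and their applications to adaptive control and prediction in linear systems," *IEEE Trans. Automat. Contr.*, vol. AC-31, 1986.

[8] D. Huang and L. Guo, "Estimation of nonstationary ARMAX models based on the Hannan–Rissanen method," *Ann. Statist.*, vol. 18, 1990.

[9] T. L. Lai and Z. Ying, "Recursive identification and adaptive prediction in linear stochastic systems," *SIAM J. Control Optim.*, vol. 29, 1991.

[10] G. C. Tiao and R. S. Tsay, "Consistency properties of least squares estimates of autoregressive parameters in ARMA models," *Ann. Statist.*, vol. 11, 1983.

[11] S. Ling and W. K. Li, "Limiting distributions of maximum likelihood estimators for unstable autoregressive moving-average time series with general autoregressive heteroscedastic errors," *Ann. Statist.*, vol. 26, 1998.

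[12] D. P. Bertsekas, "Incremental least squares methods and the extended Kalman filter," *SIAM J. Optim.*, vol. 6, 1996.

[13] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[14] H. Lyu and Y. Li, "Block majorization-minimization with diminishing radius for constrained nonsmooth nonconvex optimization," arXiv:2012.03503.

[15] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

[16] K. J. Åström and T. Söderström, "Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model," *IEEE Trans. Automat. Contr.*, vol. AC-19, 1974.

[17] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *Proc. COLT*, 2018.
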